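\documentclass{amsproc}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fr}{\mathcal F}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\linspan}{\operatorname{span}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}

\title{Scalable Frames and Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 42C15; Secondary 52A20, 11B30, 60G50}
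\keywords{Scalable frames, tight frames, erasures, Pl\"unnecke's inequality, uniform convexity}

\begin{abstract}
A frame is scalable if its vectors can be rescaled to form a tight frame. We ask how many vectors a frame for $\R^N$ needs in order to remain scalable after any $k$ of them are erased. For $k=1$ the answer is $2N$. We prove that for every fixed $k\ge2$ the answer is $2N+\Theta_k(N/\sqrt{\log N})$ as $N\to\infty$. We also show that a frame with $M$ vectors which remains scalable after any $\lfloor\delta M\rfloor$ erasures satisfies $N\le eM^{1-\delta}$. Finally, for frames of bounded redundancy, independent erasures of any fixed positive rate destroy scalability with probability tending to one as $N\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two properties account for much of the use of finite frames in signal processing. Redundancy protects a signal against the loss of coefficients, and tightness makes its reconstruction perfectly conditioned. Their interplay has been studied since the early days of the subject \cite{gkk,ck}. Erasures usually spoil tightness, so one commonly settles for a bounded condition number. Fickus and Mixon \cite{fm} showed that this is inexpensive: random frames of bounded redundancy stay well conditioned after a fixed proportion of their vectors is erased by an adversary (see also \cite{wang}).

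Exact tightness can sometimes be restored by rescaling the surviving vectors. Frames which can be made tight in this way were named {\em scalable} in \cite{kopt} and were studied further in \cite{cc,kop,ckopw}. Kutyniok, Okoudjou and Philipp \cite{kop} introduced $m$-scalability, which requires that {\em some} subfamily of $m$ vectors be scalable. They also proved that the scalable frames with $M<N(N+1)/2$ vectors in $\R^N$ form a nowhere dense set. In the presence of erasures we cannot choose the subfamily, and we are led to the following question: What is the smallest number $M=M_k(N)$ of vectors in a frame for $\R^N$ such that {\em every} subfamily of $M-k$ vectors is scalable?

A union of orthonormal bases gives $M_k(N)\le(k+1)N$. By the nowhere density theorem, generic frames are of no help below quadratic size. Thus the question is how much protection the exceptional scalable frames of low redundancy can offer.

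We give three answers. First, and this is our main result, we determine $M_k(N)$ for fixed $k$ up to the constant in the second-order term. We have $M_1(N)=2N$, and there is an absolute constant $c>0$ such that
\begin{equation}\label{e:main}
2N+c\sqrt{\log k}\,\frac{N}{\sqrt{\log N}}\;\le\;M_k(N)\;\le\;2N+7k\,\frac{N}{\sqrt{\log N}}
\end{equation}
for $k\ge2$ and $N\ge2^{8k^2}$. Hence the first erasure doubles the size of the frame, while any fixed positive number of further erasures costs an additional number of vectors of exact order $N/\sqrt{\log N}$. Second, we prove that a frame with $M$ vectors which remains scalable after any $\lfloor\delta M\rfloor$ erasures, $0<\delta<1$, satisfies $M\ge(N/e)^{1/(1-\delta)}$. In contrast with \cite{fm}, its redundancy must therefore grow like a power of the dimension. Third, we show that in high dimensions bounded redundancy does not even protect against independent random erasures of a fixed positive rate. We do not determine the sharp dependence on $k$ in \eqref{e:main}, nor the sharp exponent in the second result.

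We are not aware of earlier work on $M_k(N)$. The closest results come from combinatorics. Our construction is a harmonic frame on a Hamming ball, that is, on a niveau set in the sense of Ruzsa \cite{ruzsa}. Alon \cite{alon} used these balls to obtain graphs whose maximum independent sets are hard to hit. Sanders \cite{sanders} proved that $A+A$ contains a hyperplane whenever $A\subset\mathbb F_2^n$ has density greater than $1/2-c/\sqrt n$. Up to the constant, this follows from our bound by specializing to harmonic frames over $\mathbb F_2^n$ (Remark \ref{r:sanders}). An arbitrary frame has no underlying group or cube. We work instead with a linear version of Pl\"unnecke's inequality \cite{petridis,lecouvey}, a trace inequality for a sequence of projections, and a uniformly convex norm attached to the polytope of scalings.

The sections are arranged as follows. Section \ref{sec:prelim} contains the definitions and settles the case of one erasure. In Section \ref{sec:two} we prove \eqref{e:main}. Section \ref{sec:prop} treats the erasure of a positive proportion of the vectors.

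\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm. A frame for $\R^N$ is a finite spanning family $\Phi=\{\vphi_x\}_{x\in X}$; repetitions are allowed. The set of such frames with $\#X=M$ is denoted by $\fr(M,N)$, and $M/N$ is their {\em redundancy}. We regard vectors in $\R^X$ as functions on $X$ and multiply them pointwise. For subspaces $U,E\subset\R^X$ we put
$$
UE:=\linspan\{hf:h\in U,\ f\in E\}.
$$
A {\em scaling} of $\Phi$ is an element of the convex set
$$
\Lambda(\Phi):=\Big\{w\in[0,\infty)^X:\sum_{x\in X}w(x)\vphi_x\vphi_x^T=\Id_N\Big\},
$$
and $\Phi$ is {\em scalable} if $\Lambda(\Phi)\ne\varnothing$.

\begin{defn}
The {\em scaling distance} $\Delta(\Phi)$ is the smallest cardinality of a set $S\subset X$ such that no scaling of $\Phi$ vanishes on $S$. We denote by $M_k(N)$ the smallest $M$ for which some $\Phi\in\fr(M,N)$ has $\Delta(\Phi)>k$.
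\end{defn}

Thus $\Delta(\Phi)>k$ means that $\Phi$ remains scalable after any $k$ erasures.

\begin{rem}\label{r:depth}
Let $N\ge2$, assume that $\Phi$ contains no zero vector, and let $F$ be the quadratic map of \cite[Section 3.3]{kop}. A subfamily of $\Phi$ is scalable precisely when the convex hull of its image under $F$ contains the origin. Hence $\Delta(\Phi)$ is the halfspace depth of the origin in $F(\Phi)$. In statistics, $\Delta(\Phi)/M$ is known as the sample Tyler shape depth of the identity \cite{pv}.
\end{rem}

\begin{lem}\label{l:basic}
The scaling distance has the following properties.
\begin{enumerate}
\item[{\rm(i)}] It does not change if frame vectors are multiplied by non-zero scalars, if zero vectors are deleted, or if we delete from a scalable frame the vectors which have weight zero in every scaling.
\item[{\rm(ii)}] It does not decrease if the frame is projected orthogonally onto a non-zero subspace and regarded as a frame for that subspace.
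\item[{\rm(iii)}] For a union of frames for mutually orthogonal subspaces, it is at least the minimum of the individual scaling distances.
\end{enumerate}
\end{lem}

\begin{proof}
The operations in (i) preserve the minimal supports of scalings. A scaling of a frame is a scaling of each of its projections, which gives (ii). For (iii), scale each part separately.
\end{proof}

Assume that $\Delta(\Phi)\ge2$. Then each coordinate vanishes in some scaling. After the operations in Lemma \ref{l:basic}(i), which do not increase $\#X$, we may assume that
\begin{equation}\label{e:normal}
\min_{w\in\Lambda(\Phi)}w(x)=0\quad\text{and}\quad\max_{w\in\Lambda(\Phi)}w(x)=1\qquad\text{for all }x\in X.
\end{equation}
With such a frame we associate two subspaces of $\R^X$:
$$
W:=\linspan\{w-w':w,w'\in\Lambda(\Phi)\},\qquad
\mathcal C:=\big\{(\ip v{\vphi_x})_{x\in X}:v\in\R^N\big\}.
$$
We have $\dim\mathcal C=N$. Since $\sum_xh(x)\vphi_x\vphi_x^T=0$ for $h\in W$, we also have
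\begin{equation}\label{e:iso}
W\mathcal C\subset\mathcal C^\perp .
\end{equation}

\begin{prop}\label{p:one}
For every $N\ge1$ we have $M_1(N)=2N$.
\end{prop}

\begin{proof}
A union of two orthonormal bases has scaling distance at least $2$. Conversely, let $\Delta(\Phi)\ge2$ and assume \eqref{e:normal}. No coordinate vanishes identically on $W$, so a generic $h\in W$ has no zero entry. Multiplication by $h$ maps $\mathcal C$ injectively into $\mathcal C^\perp$. Hence $N\le\#X-N$.
\end{proof}

\section{Frames with Redundancy Close to Two}\label{sec:two}

The next theorem limits the scaling distance of an arbitrary frame in terms of the excess of its redundancy over two.

\begin{thm}\label{t:bound}
There is an absolute constant $C$ with the following property. If $\eps\ge0$, $M\le(2+\eps)N$ and $\Phi\in\fr(M,N)$, then
$$
\Delta(\Phi)\le\max\big\{2,\,M^{C\eps^2}\big\}.
$$
\end{thm}

Together with an explicit construction, it yields our main result.

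\begin{thm}\label{t:main}
There is an absolute constant $c>0$ such that for all $k\ge2$ and $N\ge2^{8k^2}$,
$$
c\sqrt{\log k}\,\frac N{\sqrt{\log N}}\;\le\;M_k(N)-2N\;\le\;7k\,\frac N{\sqrt{\log N}}.
$$
\end{thm}

We begin with the construction. Both theorems are proved in Subsection \ref{ss:proof}.

\subsection{Harmonic Frames on the Discrete Cube}

The following frames need no weights other than zero and one, up to a common factor.

\begin{prop}\label{p:cube}
Let $k\ge1$ and $N\ge2^{8k^2}$. There is a frame for $\R^N$ with at most $2N+7kN/\sqrt{\log N}$ vectors which still contains a tight frame for $\R^N$ after any $k$ erasures.
\end{prop}

\begin{proof}
Put $n=\lfloor\frac12\log_2N\rfloor\ge4k^2$ and $t=\lfloor(n-k)/2\rfloor$. For $A\subset[n]$ and $x\in\{\pm1\}^n$ let $\chi_A(x)=\prod_{i\in A}x_i$, and define
$$
\psi_x:=(\chi_A(x))_{\#A\le t}\in\R^{N_0},\qquad N_0:=\sum_{i\le t}\binom ni .
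$$
Let $S\subset\{\pm1\}^n$ with $\#S\le k$. Some set $J$ of at most $k-1$ coordinates distinguishes the points of $S$: as long as two points have the same restriction to $J$, adding a coordinate in which they differ increases the number of distinct restrictions. Hence there is a $\pm1$-valued function $g$, depending only on the coordinates in $J$, which agrees with $\chi_{[n]}$ on $S$.

The function $w=1-g\chi_{[n]}$ takes values in $\{0,2\}$ and vanishes on $S$. Moreover, $g\chi_{[n]}$ is a linear combination of characters $\chi_B$ with $\#B\ge n-k+1>2t$, while the entries of $\psi_x\psi_x^T$ are characters $\chi_B(x)$ with $\#B\le2t$. By orthogonality of characters,
$$
\sum_xw(x)\psi_x\psi_x^T=2^n\Id_{N_0}.
$$
So the vectors with $w(x)=2$ form a tight frame with bound $2^{n-1}$.

At most $k$ integers lie strictly between $t$ and $n-t$, and $\binom ni\le2^n/\sqrt n$. Therefore $2^n-2N_0\le k2^n/\sqrt n$. Since $k/\sqrt n\le1/2$, this gives $2^n/N_0\le2+4k/\sqrt n$.

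Now place $\lceil N/N_0\rceil$ copies of $\{\psi_x\}$ in mutually orthogonal spaces, and project their union onto an $N$-dimensional subspace of their sum. After any $k$ erasures the resulting frame still contains a tight frame. As $2^n\le\sqrt N$ and $n\ge\frac12\log N$, its size is at most
$$
\Big(2+\frac{4k}{\sqrt n}\Big)N+\sqrt N\le2N+\frac{7kN}{\sqrt{\log N}}.\qedhere
$$
\end{proof}

\subsection{Background on Products of Subspaces}

If the redundancy is at most $2+\eps$, then \eqref{e:iso} shows that multiplication by $W$ increases the dimension of $\mathcal C$ by a factor of at most $1+\eps$. Pl\"unnecke's inequality allows us to iterate this. Linear versions of it are due to Lecouvey \cite{lecouvey}. We include a proof of the form we need, following Petridis \cite{petridis}.

\begin{lem}\label{l:plun}
Let $U,E\subset\R^X$ be subspaces with $E\ne\{0\}$ and $\dim UE\le K\dim E$. Then there is a non-zero subspace $E_0\subset E$ such that the spaces $E_{j+1}:=UE_j$ satisfy $\dim E_j\le K^j\dim E_0$ for all $j\ge1$.
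\end{lem}

\begin{proof}
Choose a non-zero subspace $E_0\subset E$ which minimizes $K_0:=\dim UE_0/\dim E_0$. Then $K_0\le K$. We claim that
$$
\dim UBE_0\le K_0\dim BE_0\qquad\text{for every subspace }B\subset\R^X.
$$
This is clear for $B=\{0\}$. Suppose that we enlarge $B$ by one vector $b$, and put $E'=\{f\in E_0:bf\in BE_0\}$. Then $\dim BE_0$ increases by exactly $\dim E_0-\dim E'$. Since $b\,UE'\subset UBE_0$, the number $\dim UBE_0$ increases by at most
$$
\dim UE_0-\dim UE'\le K_0(\dim E_0-\dim E').
$$
This proves the claim. Taking for $B$ the powers of $U$, we obtain $\dim E_{j+1}\le K\dim E_j$.
\end{proof}

\subsection{Almost Antipodal Points}

The following proposition is the heart of the proof. We shall apply it with $T$ a small multiple of $1/\eps$. It then provides many points $y$ at which a function with maximum $1$ at $x$ comes within $O(\eps^2)$ of the value $-1$. This quadratic error is the source of the square root in Theorem \ref{t:main}.

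\begin{prop}\label{p:key}
Let $\eps\ge0$, and let $U,E\subset\R^X$ be non-zero subspaces with $UE\subset E^\perp$ and $\#X\le(2+\eps)\dim E$. Assume that for each $x\in X$ we are given $a_x\in U$ with $a_x(x)=\|a_x\|_\infty=1$. Let $T\ge2$ be an integer and put $\beta:=(1+\eps)^{2T}-1$. Then there exist $x\in X$ and a probability measure $\nu$ on $X$ such that
\begin{enumerate}
\item[{\rm(i)}] $\big|h(x)+\sum_y\nu(y)h(y)\big|\le\sqrt{7\beta}\,\|h\|_\infty$ for all $h\in U$;
\item[{\rm(ii)}] $\nu\{y:a_x(y)>-1+T^{-2}\}\le112\beta+T^{-2}$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $\dim UE\le\#X-\dim E\le(1+\eps)\dim E$. Let $E_0,E_1,\ldots$ be as in Lemma \ref{l:plun} with $K=1+\eps$, and put $d=\dim E_0$. Let $P_j$ be the matrix of the orthogonal projection onto $E_j$, and write
$$
\la_j(x):=P_j(x,x)=\sum_yP_j(x,y)^2 .
$$
Then $\sum_x\la_0(x)=d$ and
\begin{equation}\label{e:growth}
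\sum_x\big(\la_{2T}(x)-\la_0(x)\big)=\dim E_{2T}-d\le\beta d.
\end{equation}

{\em Step 1: Two identities.} The function $a_x^nP_i(x,\cdot)$ lies in $E_{i+n}$, and its value at $x$ is $\la_i(x)$. Applying $P_{i+n}$ and evaluating at $x$, we find
\begin{equation}\label{e:repr}
\sum_yP_i(x,y)P_{i+n}(x,y)a_x(y)^n=\la_i(x).
\end{equation}
Expanding the square, we deduce that
\begin{multline}\label{e:energy}
\sum_y\big(P_{i+n}(x,y)-a_x(y)^nP_i(x,y)\big)^2+\sum_y\big(1-a_x(y)^{2n}\big)P_i(x,y)^2\\
=\la_{i+n}(x)-\la_i(x).
\end{multline}
Both sums are nonnegative. In particular, $\la_j(x)$ is non-decreasing in $j$.

For a pair $(x,y)$, which we suppress from the notation, put $b=a_x(y)^2\in[0,1]$ and $z_i=P_{2i}(x,y)$ for $0\le i<T$. Define
$$
D:=\frac1T\sum_{i<T}(z_i-z_0)^2,\qquad
s(r):=\sum_{i<T}r^{T-1-i}z_i,\qquad
I:=\int_{\max\{b,1/2\}}^1s(r)^2\,dr .
$$
We have $(z_i-z_0)^2\le2(z_i-b^iz_0)^2+2(1-b^{2i})z_0^2$. Hence \eqref{e:energy} and \eqref{e:growth} give
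\begin{equation}\label{e:D}
\sum_{x,y}D\le2\beta d .
\end{equation}

{\em Step 2: The trace inequality.} For $i<j$, summing \eqref{e:repr} over $x$ yields
$$
\sum_{x,y}z_iz_j(1-b^{j-i})=\Tr(P_{2i}P_{2j})-\Tr P_{2i}\le0 .
$$
We divide by $j-i$ and sum over $0\le i<j<T$. Since $(1-b^n)/n=\int_b^1r^{n-1}\,dr$, the result is
\begin{equation}\label{e:trace}
\sum_{x,y}\int_b^1Q(r)\,dr\le0,\qquad\text{where}\quad Q(r):=\sum_{0\le i<j<T}z_iz_jr^{j-i-1}.
\end{equation}

Next we bound $Q$ from below. Put $\|z\|^2=\sum_{i<T}z_i^2$. For $0\le r\le1/2$, the Cauchy--Schwarz inequality gives $|Q(r)|\le\sum_{n\ge1}r^{n-1}\|z\|^2\le2\|z\|^2$. For $1/2\le r\le1$, define $s_0=0$ and $s_{j+1}=rs_j+z_j$. Then $s_T=s(r)$ and $Q(r)=\sum_{j<T}s_jz_j$, so that
$$
2rQ(r)+\|z\|^2=\sum_{j<T}\big(s_{j+1}^2-r^2s_j^2\big)\ge s(r)^2 .
$$
Thus $Q(r)\ge s(r)^2/2-\|z\|^2$ in this range. Altogether,
$$
\int_b^1Q(r)\,dr\ge\tfrac12I-2(1-b)\|z\|^2.
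$$
Combining this with \eqref{e:trace}, with \eqref{e:energy} for $n=1$, and with \eqref{e:growth}, we obtain
\begin{equation}\label{e:I}
\sum_{x,y}I\le4\sum_{x,y}(1-b)\|z\|^2\le4\sum_x\sum_{i<T}\big(\la_{2i+1}(x)-\la_{2i}(x)\big)\le4\beta d.
\end{equation}

{\em Step 3: The choice of $x$ and $\nu$.} By \eqref{e:growth}, \eqref{e:D} and \eqref{e:I}, there is a point $x$ with $\la_0(x)>0$ and
\begin{equation}\label{e:goodx}
\la_1(x)-\la_0(x)+\sum_y(D+I)\le7\beta\la_0(x).
\end{equation}
Fix it, and write $\la=\la_0(x)$ and $f_j=P_j(x,\cdot)$. Since $f_0\in E$ and $UE\subset E^\perp$, we have $\sum_yf_0(y)^2h(y)=0$ for all $h\in U$. In particular,
$$
\nu(y):=\la^{-1}f_0(y)^2\big(1-a_x(y)\big)
$$
is a probability measure. For $h\in U$ we have $hf_0\in E_1$, hence $\ip{hf_0}{f_1}=\la h(x)$. It follows that
$$
\la\Big(h(x)+\sum_y\nu(y)h(y)\Big)=\ip{hf_0}{f_1-a_xf_0}.
$$
Here $\|hf_0\|_2\le\sqrt\la\,\|h\|_\infty$, and $\|f_1-a_xf_0\|_2^2\le7\beta\la$ by \eqref{e:energy} and \eqref{e:goodx}. This proves (i).

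For (ii), consider a point $y$ with $|a_x(y)|\le1-T^{-2}$. The interval $[1-T^{-2},1]$ is then contained in the domain of integration of $I$. On this interval the coefficients $r^{T-1-i}$ lie in $[1/2,1]$, so that $|s(r)|\ge T|z_0|/2-T\sqrt D$. Hence $z_0^2\le8\big(T^{-2}s(r)^2+D\big)$, and averaging over the interval gives
$$
f_0(y)^2=z_0^2\le8(I+D).
$$
By \eqref{e:goodx}, these points have total $\nu$-measure at most $2\cdot8\cdot7\beta=112\beta$. By the definition of $\nu$, the points with $a_x(y)>1-T^{-2}$ have total measure at most $T^{-2}$.
\end{proof}

\subsection{Uniform Convexity and Small Erasure Sets}\label{ss:proof}

We now choose the functions $a_x$ in such a way that almost antipodal points produce a small set of erasures which destroys scalability. We use the standard smoothness inequality for $\ell_q$, $q\ge2$ (cf.\ \cite{bcl}): if $\|g\|_q=1$ and $\mu=|g|^{q-1}\sgn g$, then
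\begin{equation}\label{e:smooth}
\|g+h\|_q^2\le1+2\ip\mu h+(q-1)\|h\|_q^2\qquad\text{for all }h\in\R^X.
\end{equation}
It holds because, by H\"older's inequality, the second derivative of $t\mapsto\|g+th\|_q^2$ is at most $2(q-1)\|h\|_q^2$. The sampling argument in Step 3 below is a variant of Maurey's empirical method \cite{pisier}.

\begin{proof}[Proof of Theorem \ref{t:bound}]
We show that $C=10^{14}$ is admissible, without trying to optimize it. By continuity we may assume that $\eps>0$. If $\eps>10^{-6}$, the claim follows from $\Delta(\Phi)\le M$. So let $0<\eps\le10^{-6}$ and $\Delta(\Phi)\ge3$. Normalize $\Phi$ as in \eqref{e:normal}, so that $\#X\le M$. Put
$$
T:=\Big\lfloor\frac1{25000\,\eps}\Big\rfloor,\qquad q:=\max\{4,\log M\},\qquad p:=\frac q{q-1}.
$$
Then $T\ge40$, $1/T\le50000\,\eps$, and $\beta=(1+\eps)^{2T}-1\le10^{-4}$. Moreover, $\|h\|_\infty\le\|h\|_q\le e\|h\|_\infty$ on $\R^X$.

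{\em Step 1: Norming functions.} For $y\in X$ let
$$
\omega(y):=\max\{h(y):h\in W,\ \|h\|_q\le1\}.
$$
By \eqref{e:normal} we have $0<\omega(y)\le1$. Let $g_y\in W$ be a maximizer, so that $\|g_y\|_q=1$. By the Hahn--Banach theorem there is $\mu_y\in\R^X$ with $\|\mu_y\|_p=1$ and
$$
\ip{\mu_y}h=h(y)/\omega(y)\qquad\text{for all }h\in W.
$$
Since $\ip{\mu_y}{g_y}=1$, the equality case of H\"older's inequality gives $\mu_y=|g_y|^{q-1}\sgn g_y$.

These vectors give a criterion for small scaling distance. For $x,y_1,\ldots,y_k\in X$,
\begin{equation}\label{e:crit}
\max_{h\in W,\ \|h\|_q\le1}\Big\langle\mu_x+\frac1k\sum_{i=1}^k\mu_{y_i},h\Big\rangle<\frac1e
\quad\Longrightarrow\quad\Delta(\Phi)\le k+1 .
\end{equation}
Indeed, suppose that a scaling $w$ vanishes at $x,y_1,\ldots,y_k$. Choose a scaling $w'$ with $w'(x)=1$, and put $h=w'-w\in W$. Then $h(x)=1$, $h(y_i)\ge0$ and $\|h\|_\infty\le1$. So the inner product in \eqref{e:crit} is at least $1$ while $\|h\|_q\le e$, and the maximum is at least $1/e$.

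We apply Proposition \ref{p:key} with
$$
U=\omega^{-1}W,\qquad E=\omega^{1/2}\mathcal C,\qquad a_x=g_x/\omega .
$$
Its hypotheses hold by \eqref{e:iso} and the definition of $\omega$. Note that $a_x(y)=\ip{\mu_y}{g_x}$, and that $\|h/\omega\|_\infty\le\|h\|_q$ for $h\in W$. We obtain a point $x$ and a probability measure $\nu$ such that
\begin{equation}\label{e:bary}
\Big|\Big\langle\mu_x+\sum_y\nu(y)\mu_y,h\Big\rangle\Big|\le0.03\,\|h\|_q\qquad\text{for all }h\in W,
\end{equation}
and such that the set $G:=\{y:a_x(y)\le-1+T^{-2}\}$ has measure $\nu(G)\ge0.98$.

{\em Step 2: Two erasures.} Take any $y\in G$. For $h\in\R^X$, inequality \eqref{e:smooth} gives
$$
-\ip{\mu_y}{g_x+h}\le\|g_x+h\|_q\le\frac{1+\|g_x+h\|_q^2}2\le1+\ip{\mu_x}h+\frac{q-1}2\|h\|_q^2 .
$$
Thus $-\ip{\mu_x+\mu_y}h\le T^{-2}+\frac{q-1}2\|h\|_q^2$. Optimizing over $h$, we get
$$
\|\mu_x+\mu_y\|_p^2\le2(q-1)T^{-2}.
$$
Since $\Delta(\Phi)\ge3$, the criterion \eqref{e:crit} with $k=1$ shows that the left-hand side is at least $e^{-2}$. Therefore
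\begin{equation}\label{e:window}
q/T^2\ge1/15 .
\end{equation}

{\em Step 3: Sampling the erasures.} Put
$$
\theta:=1-\frac1q-\frac{400}{T^2}\in[\tfrac12,1),\qquad
L:=\theta^{-q}\le e^{2q(1-\theta)}=\exp\Big(2+\frac{800q}{T^2}\Big).
$$
Let $y\in G$. By Young's inequality the function
$$
\tfrac1p|g_y|^q+\tfrac1q|g_x|^q-|g_y|^{q-1}|g_x|
$$
is nonnegative, and its sum over $X$ is at most $1-|a_x(y)|\le T^{-2}$. On the set $B_y$ where $|g_x|<\theta|g_y|$, it is at least $(1/p-\theta)|g_y|^q=400T^{-2}|\mu_y|^p$. Consequently, the restriction of $\mu_y$ to $B_y$ has $\ell_p$-norm at most $400^{-1/p}\le1/20$. Outside $B_y$ we have $|\mu_y|\le L|\mu_x|$.

For $y\in G$ let $\mu_y'$ be equal to $\mu_y$ outside $B_y$ and to zero on $B_y$. For $y\notin G$ let $\mu_y'=0$. Then
$$
|\mu_y'|\le L|\mu_x|\quad\text{for all }y,\qquad\sum_y\nu(y)\|\mu_y-\mu_y'\|_p\le0.07 .
$$
Let $k=\lceil100L^2\rceil$, and draw $y_1,\ldots,y_k$ independently from $\nu$. At each point $z\in X$, the average $\frac1k\sum_i\mu_{y_i}'(z)$ has standard deviation at most $L|\mu_x(z)|/\sqrt k$. Since $p\le2$ and $\|\mu_x\|_p=1$, Jensen's inequality yields
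$$
\EE\,\Big\|\frac1k\sum_{i=1}^k\mu_{y_i}-\sum_y\nu(y)\mu_y\Big\|_p\le\frac L{\sqrt k}+2\cdot0.07\le0.24 .
$$
In view of \eqref{e:bary}, for some choice of $y_1,\ldots,y_k$ the maximum in \eqref{e:crit} is at most $0.27<1/e$. Hence $\Delta(\Phi)\le k+1\le102L^2$. Using \eqref{e:window} and $q\le4\log M$, we conclude that
$$
\log\Delta(\Phi)\le9+\frac{1600\,q}{T^2}\le\frac{1735\,q}{T^2}\le10^{14}\eps^2\log M .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The upper bound follows from Proposition \ref{p:cube}. It shows in particular that $M:=M_k(N)\le5N\le N^2$. By Proposition \ref{p:one} we can write $M=(2+\eps)N$ with $\eps\ge0$. Since $k+1\ge3$, Theorem \ref{t:bound} gives $\log(k+1)\le2C\eps^2\log N$, which implies the lower bound.
\end{proof}

The two theorems identify the redundancy at which an unbounded number of erasures can be tolerated.

\begin{cor}
Let $m_N\ge N$ be integers. There exist frames $\Phi_N\in\fr(m_N,N)$ with $\Delta(\Phi_N)\to\infty$ if and only if
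$$
\Big(\frac{m_N}N-2\Big)\sqrt{\log N}\to+\infty\qquad\text{as }N\to\infty .
$$
\end{cor}

\begin{proof}
If the condition holds, then for each $k$ we eventually have $m_N\ge M_k(N)$, and adding vectors to a frame does not decrease its scaling distance. If the expression is bounded above along a subsequence, then so is $\Delta(\Phi_N)$ by Theorem \ref{t:bound}.
\end{proof}

\begin{rem}\label{r:sanders}
For a non-empty set $A\subset\mathbb F_2^n$, consider the frame with vectors $((-1)^{\xi\cdot x})_{\xi\in A}$, $x\in\mathbb F_2^n$. Suppose that $A+A$ contains no subspace of codimension one. For $x\ne y$ we can then choose $\gamma\notin A+A$ with $\gamma\cdot(x+y)=0$. The function $z\mapsto2^{-n}(1-(-1)^{\gamma\cdot(z+x)})$ is a scaling which vanishes at $x$ and $y$. So the scaling distance is at least $3$, and Theorem \ref{t:bound} gives $\#A\le(1/2-c/\sqrt n)2^n$. This recovers the theorem of Sanders \cite{sanders} quoted in the introduction, with a worse constant.
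\end{rem}

\section{Erasing a Positive Proportion of the Vectors}\label{sec:prop}

We now allow arbitrary redundancy and ask whether the number of erasures can be proportional to the size of the frame.

\subsection{Adversarial Erasures}

Write $H_M=1+\frac12+\cdots+\frac1M$.

\begin{thm}\label{t:prop}
Every $\Phi\in\fr(M,N)$ satisfies
\begin{equation}\label{e:prop}
\Delta(\Phi)\le\frac M{H_M}\Big(1+\log\frac MN\Big).
\end{equation}
In particular, if $\Delta(\Phi)\ge\delta M$ with $\delta>0$, then $N\le eM^{1-\delta}$.
\end{thm}

The proof uses two classical tools. The first is the existence of the radial isotropic position, or of Tyler's shape matrix \cite{kt,barthe}.

\begin{lem}\label{l:radial}
Let $\Phi\in\fr(M,N)$ contain no zero vector, and assume that every subspace $L$ with $0<\dim L<N$ contains fewer than $(M/N)\dim L$ of its vectors. Then there is an invertible matrix $A$ such that the unit vectors $v_x=A\vphi_x/\|A\vphi_x\|$ satisfy $\sum_xv_xv_x^T=(M/N)\Id_N$.
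\end{lem}

The second comes from the fluctuation theory of random walks.

\begin{lem}\label{l:walk}
Let $Y_0=0,Y_1,Y_2,\ldots$ be a random walk whose increments are independent, identically distributed, at most $1$, and of mean $m>0$. Then
$$
\sum_{j\ge1}\frac1j\,\PP(Y_j\le0)\le\log\frac1m .
$$
\end{lem}

\begin{proof}
By Sparre Andersen's identity \cite[Section XII.7]{feller}, the sum equals $-\log\alpha$, where $\alpha=\PP(Y_j>0\text{ for all }j\ge1)$. Call $j\ge1$ a record time if $Y_j>Y_i$ for all $i<j$. Reversing the first $j$ increments shows that this event has probability $\alpha_j:=\PP(Y_1>0,\ldots,Y_j>0)$. Each record raises the running maximum by at most $1$. Hence $nm=\EE Y_n\le\alpha_1+\cdots+\alpha_n$. Since $\alpha_j\to\alpha$, we get $\alpha\ge m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:prop}]
For a non-zero subspace $V\subset\R^N$, let $M_V$ be the number of frame vectors with non-zero projection onto $V$. Among the subspaces minimizing $M_V/\dim V$, choose one of least dimension, and replace $\Phi$ by the non-zero projections of its vectors onto it. By Lemma \ref{l:basic} this does not decrease $\Delta(\Phi)$. It increases neither $M$ nor $M/N$, and $M/H_M$ is increasing in $M$. So it suffices to prove \eqref{e:prop} for the new frame.

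Put $R=M/N$. By our choice, $M_{L^\perp}>R\dim L^\perp$ whenever $0<\dim L<N$. This is the hypothesis of Lemma \ref{l:radial}. Let $A$ and $v_x$ be as in that lemma, normalized so that $B:=AA^T$ has trace $1$. The scalings of $\Phi$ have the same supports as the nonnegative solutions of
\begin{equation}\label{e:B}
\sum_yw(y)v_yv_y^T=B .
\end{equation}
Define
$$
t_x:=\ip{Bv_x}{v_x}>0,\qquad\pi(x):=\frac{t_x}R,\qquad\xi_y(x):=\frac{\ip{v_x}{v_y}^2}{t_x}.
$$
Since $\sum_xv_xv_x^T=R\Id_N$, the function $\pi$ is a probability measure, and each $\xi_y$ has mean $1$ with respect to it. Moreover, \eqref{e:B} implies $\sum_yw(y)\xi_y(x)=1=\sum_yw(y)$ for every $x$.

Draw $x_1,x_2,\ldots$ independently from $\pi$, and put
$$
Y_j^y:=\sum_{i=1}^j\big(1-\xi_y(x_i)\big).
$$
Every solution of \eqref{e:B} satisfies $\sum_yw(y)Y_j^y=0$. Hence no scaling vanishes on the set $\{y:Y_j^y\le0\}$, and therefore
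\begin{equation}\label{e:hit}
\Delta(\Phi)\le\sum_y\PP(Y_j^y\le0)\qquad\text{for every }j\ge1 .
\end{equation}

Let $\widetilde Y^y$ be the walk obtained by replacing the value $\xi_y(y)$ with $0$. Its increments are at most $1$ and have mean $\pi(y)/t_y=1/R$. The two walks agree until $y$ is drawn, so
$$
\PP(Y_j^y\le0)\le\PP(\widetilde Y_j^y\le0)+j\pi(y).
$$
We divide \eqref{e:hit} by $j$, sum over $j\in[M]$, and apply Lemma \ref{l:walk}. This gives $H_M\Delta(\Phi)\le M\log R+M$, which is \eqref{e:prop}. The last assertion follows from $H_M\ge\log M$.
\end{proof}

\begin{rem}
Quadratic size is sufficient for $\delta\le1/4$. Indeed, the uniform measure on the sphere gives the identity a Tyler shape depth greater than $0.31$ in every dimension \cite{pv}. By Remark \ref{r:depth} and the Vapnik--Chervonenkis theorem for halfspaces, a random frame with $M=O(N^2)$ vectors has $\Delta(\Phi)\ge M/4$ with positive probability. We do not know whether quadratic size is necessary.
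\end{rem}

\begin{rem}
Each orthogonal basis contained in $\Phi$ supports a scaling. So for bounded redundancy, Theorem \ref{t:prop} provides $O(M/\log M)$ vectors which meet all these bases. Bollob\'as, Erd\H os and Tuza conjectured a sublinear bound of this kind for the maximum cliques of any graph with linear clique number (see \cite{alon}). That conjecture was recently disproved \cite{bet}. Our theorem shows that it does hold for orthogonality graphs of non-zero vectors in $\R^N$ with clique number $N$.
\end{rem}

\subsection{Random Erasures}

Theorem \ref{t:prop} leaves open the possibility that a frame of bounded redundancy withstands most erasure patterns of a given density. Our last result rules this out.

\begin{thm}\label{t:random}
Fix $R\ge1$ and $\rho\in(0,1)$. Erase each vector of a frame $\Phi\in\fr(M,N)$ with $M\le RN$ independently with probability $\rho$. Then the probability that the remaining vectors form a scalable frame tends to $0$ as $N\to\infty$, uniformly in $M$ and $\Phi$.
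\end{thm}

\begin{proof}
We may assume that $\Phi$ is scalable and consists of unit vectors. Every scaling then takes values in $[0,1]$ and has sum $N$. Let $w_0$ be the scaling of least Euclidean norm. By convexity,
\begin{equation}\label{e:minnorm}
\ip{w_0}w\ge\|w_0\|_2^2\ge N^2/M\qquad\text{for all }w\in\Lambda(\Phi).
\end{equation}
Put $c(y,x)=w_0(x)\ip{\vphi_x}{\vphi_y}^2$. For every scaling $w$ we have
\begin{equation}\label{e:c}
c(y,y)=w_0(y),\qquad\sum_xc(y,x)=1,\qquad\sum_yw(y)c(y,x)=w_0(x).
\end{equation}

Fix an integer $J\ge1$. Define a decreasing sequence of thresholds by $\eta_0=1$ and
$$
\eta_{j+1}:=\frac1{J^2K_j},\qquad\text{where}\quad K_j:=\frac{4J}{\eta_j^2}\,\rho^{-2J/\eta_j}.
$$
Assume that $N\ge1/\eta_J$. For some $j<J$, the entries $c(y,x)$ lying in $(\eta_{j+1},\eta_j]$ have sum at most $M/J$. Fix this $j$ and put
$$
B_x:=\{x\}\cup\{y:c(y,x)>\eta_j\}.
$$
Each $y$ belongs to at most $2/\eta_j$ of these sets. Call $x$ {\em good} if $\#B_x\le2J/\eta_j$. Then all but at most $M/J$ indices are good.

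Let $S$ be the random set of erased indices. Put
$$
\zeta_x:=\rho^{-\#B_x}\mathbf 1_{\{B_x\subset S\}}-1\quad\text{if $x$ is good},\qquad\zeta_x:=0\quad\text{otherwise}.
$$
These variables have mean zero and satisfy $\EE|\zeta_x|\le2$ and $\EE\zeta_x^2\le\rho^{-2J/\eta_j}$. Two of them are independent if the corresponding sets are disjoint, and for good $x$ the set $B_x$ meets at most $4J/\eta_j^2$ of the sets $B_{x'}$. Hence, for all real coefficients $\gamma_x$,
\begin{equation}\label{e:var}
\EE\Big(\sum_x\gamma_x\zeta_x\Big)^2\le K_j\sum_x\gamma_x^2 .
\end{equation}
Define
$$
Z:=\sum_xw_0(x)\zeta_x,\qquad Z_y:=\sum_{x\,:\,y\notin B_x}c(y,x)\zeta_x .
$$
By \eqref{e:var} we have $\EE|Z|\le\sqrt{K_jN}\le M/J$. In $Z_y$, the terms with $c(y,x)\le\eta_{j+1}$ contribute at most $\sqrt{K_j\eta_{j+1}}=1/J$ to $\EE|Z_y|$. The remaining terms, summed over all $y$, contribute at most $2M/J$. Thus $\EE\sum_y|Z_y|\le3M/J$.

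Suppose now that a scaling $w$ vanishes on $S$. If $w(y)>0$ and $y\in B_x$, then $B_x\not\subset S$. So $\zeta_x\le0$, with $\zeta_x=-1$ if $x$ is good. From \eqref{e:c} we obtain
$$
Z=\sum_yw(y)\sum_xc(y,x)\zeta_x\le-\sum_{y\text{ good}}w(y)w_0(y)+\sum_y|Z_y| .
$$
Together with \eqref{e:minnorm}, this gives
$$
\frac{N^2}M\le\frac MJ+|Z|+\sum_y|Z_y| .
$$
The right-hand side does not depend on $w$ and has expectation at most $5M/J$. By Markov's inequality, the remaining vectors form a scalable frame with probability at most $5R^2/J$. Since $J$ was arbitrary and $\eta_J$ depends only on $J$ and $\rho$, the theorem follows.
\end{proof}

\end{document}
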